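# Client-level Differential Privacy Forces Relative Sharpness in High Dimension: Nearly Tight Bounds for Networks with a Dense First Layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Models trained under client-level differential privacy (DP) are observed to have sharper loss landscapes than non-private models, and a line of work tries to close this gap with sharpness-aware optimizers. We prove that in high dimension privacy itself creates such a gap. Our lower bounds cover every private learner and every network with a dense first layer, at any width and depth. They measure perturbations relative to the weights, and they assume that the task has a uniformly random orientation in $\mathbb R^d$.

Suppose $n$ clients hold $m$ records each, $\varepsilon\le1$ and $\delta\le\varepsilon^2/d$. Suppose also that each input is a signal of mean-square norm at most one plus isotropic Gaussian noise of mean-square norm one. For every such task and every loss in $[0,1]$, a first-layer perturbation of expected relative size $O((1+\varepsilon n\sqrt m)/\sqrt d)$ brings the population risk within any fixed margin of chance level. For every fixed low-dimensional regression task with a smooth latent density and a non-radial Lipschitz target, every sufficiently accurate private learner has expected relative Gauss–Newton sharpness $\Omega(1+d/(\varepsilon^2n^2m))$. On these regression tasks we give an algorithm that matches the bound up to a factor $\log(2/\delta)$ once $n\gtrsim\log(2/\delta)/\varepsilon$. Without privacy, the same data give sharpness $O(1)$.

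## 1 Introduction

In federated learning (FL), many clients train one model together. Client-level DP requires that the result reveal little about any client's entire dataset. The standard method, DP-FedAvg [2], clips the local updates and adds Gaussian noise to their sum.

Shi et al. [1] compared the loss landscapes of DP-FedAvg and FedAvg using the visualization of Li et al. [4], and found the private landscape much sharper. They proposed DP-FedSAM, which runs Sharpness Aware Minimization (SAM) [3] on each client and gives flatter models in their experiments.

### 1.1 Motivation

That proposal treats sharpness as a defect of the optimizer, and there is a simple reason to suspect the optimizer. When accumulated noise dominates the weights, a relatively small perturbation can cancel everything that was learned.

This reasoning covers only algorithms that leave the noise in the weights. A learner could denoise, prune, distill, saturate its activations or switch to a larger network. We therefore ask: *how flat can an accurate private model be, when both the algorithm and the rest of the network may be chosen freely?*

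The question needs a scale-free notion of flatness, because rescaling the layers changes the Hessian without changing the function [10]. We measure a perturbation of a layer relative to that layer's weights, in the spirit of [4], [11], [12]. For the regression tasks of Assumption 2, under the conditions in the abstract, the smallest attainable expected sharpness is

$$
1+\frac{d}{\varepsilon^2n^2m},
$$

up to constants depending on the task and the accuracy, and a factor $\log(2/\delta)$. A fixed accuracy needs only $O(\log(2/\delta)/\varepsilon)$ clients, whereas constant sharpness needs $\Omega(\sqrt{d/m}/\varepsilon)$ clients. Between these two scales private learning succeeds, but no optimizer can make its result as flat as a non-private one.

### 1.2 Contributions

- **Private basins are narrow.** For every randomly oriented task with Gaussian input noise, we bound the distance from a private model to a model of chance-level risk. Under concentrated or pure DP, no assumption on the data is needed beyond the random orientation (Theorem 1).
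- **Accurate private models are sharp at the output itself.** For latent regression tasks we lower-bound the expected Gauss–Newton curvature along a single direction (Theorem 2). The proof uses a commutator identity on the rotation group to extend fingerprinting to arbitrary Lipschitz predictors.
- **A matching algorithm.** For i.i.d. records with a bounded fourth moment, we give a private learner that competes with Lipschitz networks of bounded width and norm, and whose weights stay small (Theorems 3 and 4). On the latent regression tasks it determines the optimal sharpness up to the factor $\log(2/\delta)$ (Theorem 5).

### 1.3 Organization

Section 2 discusses earlier work and Section 3 fixes the definitions. Section 4 gives the algorithm, Section 5 states the results, and Section 6 concludes. All proofs are in Appendix A.

## 2 Related Work

**Flatness in private learning.** Sharpness has been reported, and treated algorithmically, in private federated training [1], centralized training [5], low-rank fine-tuning [6] and model merging [7]. Kim et al. [26] report that SAM can increase membership leakage. On the theoretical side, Ma et al. [8] and Li et al. [9] show that a convex objective that is flat in most directions has a small privacy cost. We study the opposite direction, namely what privacy implies about the landscape around the output.

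**Relative sharpness.** Scale-free measures include filter normalization [4], adaptive sharpness [11] and relative flatness [12]. Multiplying a weight matrix by a matrix close to the identity is equivalent to perturbing that layer's input. We take this observation from Petzka et al. [12] and Ma and Ying [13].

**Lower-bound techniques.** Our Lemma 1 is a version, on the rotation group, of the fingerprinting and score attacks of [17], [18]. Concentration of measure, including on the rotation group, is an established source of adversarial examples [16].

The closest work is that of Ghazi et al. [14]. They show that learning halfspaces both privately and robustly has a dimension-dependent cost, although neither requirement alone does. To our knowledge, their approximate-DP lower bound concerns learners that output a halfspace. Xu and Chen [15] analyze how DP-SGD harms robustness in two-layer networks. Our bounds allow arbitrary learners and nonlinear predictors, use one perturbation for all inputs, and also control infinitesimal curvature. We are not aware of an earlier sharpness lower bound that holds for all private learners of such networks.

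## 3 Preliminary

### 3.1 Federated Learning

There are $n$ clients, each holding $m$ records $(x,y)$ with $x\in\mathbb R^d$ and $d\ge3$. A model is a pair $w=(W,g)$ that computes

$$
f_w(x)=g(Wx).
$$

Here $W\in\mathbb R^{h\times d}$ is the first layer, and $g$ contains its biases and all later layers. The learner may choose $h$ and $g$ freely, provided $f_w(x)$ is jointly measurable in $(w,x)$. For a loss $\ell$ with values in $[0,1]$, the risk is $L(w)=\mathbb E\,\ell(f_w(x),y)$ over a test record.

A *task* specifies the training and test records $(z,y)$ in reference coordinates. The actual inputs are $x=Uz$, where $U$ is uniform (Haar) on $SO(d)$ and independent of the records. The learner may know everything except $U$. In Theorems 1, 2 and 5, expectations are over $U$, the training data and the learner. Each bound on all learners therefore also holds for some fixed orientation.

For a rotation-equivariant learner, the bounds hold for *every* orientation. Examples are DP-FedAvg and unsparsified DP-FedSAM with an isotropic Gaussian initialization of $W$.

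### 3.2 Differential Privacy

Two datasets are adjacent if they differ in the records of one client.

**Definition 1 (Client-level DP [22], [23]).** A learner $\mathcal A$ is $(\varepsilon,\delta)$-DP if

$$
\Pr[\mathcal A(D)\in E]\le e^\varepsilon\Pr[\mathcal A(D')\in E]+\delta
$$

for all adjacent $D,D'$ and all events $E$. It is $(\mu^2/2)$-zCDP if, for all adjacent $D,D'$, the Rényi divergence of every order $a>1$ between the two output laws is at most $a\mu^2/2$.

Throughout, $0<\varepsilon\le1$ and $\delta<1$.

### 3.3 Relative Sharpness

Let $V$ be an independent Haar rotation. The *chance level* of a task is

$$
L_0=\inf_f\mathbb E\,\ell(f(Vz),y).
$$

This is the best risk attainable from the norm of the input alone. For example, it equals $1-1/k$ for the 0–1 loss with $k$ balanced classes that are independent of that norm.

**Definition 2 (Basin radius).** For $\gamma\in(0,1)$,

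$$
r_\gamma(w)=\inf\{\|Q-I\|_F:\ Q\in SO(d),\ L(WQ,g)\ge L_0-\gamma\}.
$$

**Definition 3 (Relative Gauss–Newton sharpness).** For real-valued Lipschitz $g$ and inputs with a density,

$$
\Lambda(w)=\sup_{\|A\|_F\le1}\mathbb E\Big(\tfrac{d}{dt}\,g((W+tWA)x)\big|_{t=0}\Big)^2
=\sup_{\|A\|_F\le1}\mathbb E\langle\nabla f_w(x),Ax\rangle^2 .
$$

Both quantities depend only on the function $f_w$, so rescaling or duplicating neurons does not change them. They are related to the usual measures as follows.

- The perturbation $W(Q-I)$ has Frobenius norm at most $\|W\|_{\rm op}\|Q-I\|_F$. It moves each row of $W$ by at most $\|Q-I\|_F$ times that row's norm.
- Consequently the SAM objective $\sup_{\|\Delta\|_F\le\rho}L(W+\Delta,g)$ is at least $L_0-\gamma$ whenever $\rho>r_\gamma(w)\|W\|_{\rm op}$.
- For differentiable $g$, the Gauss–Newton matrix $\mathbf H=\mathbb E[\nabla_Wf_w\otimes\nabla_Wf_w]$ satisfies $\lambda_{\max}(\mathbf H)\|W\|_{\rm op}^2\ge\Lambda(w)$.

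## 4 Methodology

Projecting the inputs onto a few Gaussian directions gives dimension-free private learning [19]. However, those directions have norm about $\sqrt d$ however many clients take part.

We first multiply the directions by a private estimate of $\Sigma=\mathbb E\,xx^\top$, as in randomized range finding [20]. After this step, only the privacy noise contributes a dimension-dependent norm. To gain a factor $\sqrt m$ from the local data, we average by a weighted form of FriendlyCore [21]. The remaining parameters are chosen by the exponential mechanism [22]. The algorithm uses a trusted server.

> **Algorithm 1: Private sketch and select**
>
> **Input:** integers $q,b$; a radius $\varrho$; $\varepsilon$ and $\delta>0$; a finite set $\mathcal G$ of functions on $\mathbb R^k$; a finite set $\mathcal B\subset\{B\in\mathbb R^{k\times q}:\|B\|_F\le1\}$.
>
> 1. Draw independent $\Gamma,\Xi\in\mathbb R^{d\times q}$ with i.i.d. $\mathcal N(0,1)$ entries.
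> 2. Form $N=\lfloor n/(2b)\rfloor$ disjoint groups of $b$ clients. Let $Z_i$ be the average of $xx^\top\Gamma$ over the $bm$ records of group $i$.
> 3. Let $N_i=\#\{j:\|Z_i-Z_j\|_F\le2\varrho\}$. Set
> $$\omega_i=(2N_i/N-1)_+,\qquad S=\sum_i\omega_i,\qquad \bar Z=\frac{\sum_i\omega_iZ_i}{\max\{S,N/4\}}.$$
> 4. Let $\tau=256\varrho\sqrt{2\log(1.25/\delta)}/(\varepsilon N)$. If $S+\mathrm{Lap}(6/\varepsilon)\ge N/2$, set $M=\bar Z+\tau\Xi$. Otherwise set $M=0$.
> 5. For each remaining client, let $L_i$ be its average loss. Sample $(B,g)\in\mathcal B\times\mathcal G$ with probability proportional to $\exp\big(-\frac\varepsilon2\sum_iL_i(BM^\top,g)\big)$.
>
> **Output:** $w=(BM^\top,g)$.

## 5 Theoretical Analysis

We use two assumptions. The second is a special case of the first.

**Assumption 1 (Noisy inputs).** The $j$-th input of client $i$ is $z_{ij}=s_{ij}+\xi_{ij}$ in reference coordinates. The $\xi_{ij}\sim\mathcal N(0,\sigma^2I_d)$ are independent of each other and of all signals and labels. Different clients are independent, and

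$$
\mathbb E\|s_{ij}\|^2\le1,\qquad \mathbb E\,s_{ij}s_{ij}^\top\preceq\lambda I .
$$

Clients may have different distributions, and the signals and labels within a client may be dependent. Under Assumption 1 we write

$$
\kappa=\frac{2n\sqrt m}{\sigma}\Big(\varepsilon\sqrt\lambda+\sqrt{\delta d}\Big).
$$

**Assumption 2 (Latent regression task).** All training and test records are i.i.d., with inputs as in Assumption 1. The signal $s$ lies in the first $k\ge2$ coordinates and has a $C^1$ density $p$ on $\mathbb R^k$ supported in the unit ball. The label is $y=\varphi(s)$, where $\varphi:\mathbb R^k\to[-1,1]$ is Lipschitz. With positive probability, $\nabla\varphi(s)$ is not parallel to $s$.

For these tasks we write $\mathcal E(w)=\mathbb E(f_w(x)-y)^2$. We define $L$ and $r_\gamma$ using $\ell(a,y)=(\bar a-y)^2/4$, where $\bar a$ is $a$ clipped to $[-1,1]$.

### 5.1 Landscape Analysis

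**Theorem 1 (Basin radius).** For every randomly oriented task, every loss in $[0,1]$ and every $\gamma\in(0,1)$,

$$
\mathbb E\,r_\gamma(w)\le\sqrt{\frac{8\log(1/\gamma)}{d-2}}+
\begin{cases}
\dfrac{4\kappa}{d-2}&\text{for $(\varepsilon,\delta)$-DP learners, under Assumption 1},\\[3mm]
\dfrac{2\mu n}{\sqrt{d-2}}&\text{for $(\mu^2/2)$-zCDP learners},\\[3mm]
\sqrt{\dfrac{8\varepsilon n}{d-2}}&\text{for $(\varepsilon,0)$-DP learners}.
\end{cases}
$$

In the last two cases the task may be any fixed dataset, with $L$ its training loss.

**Remark 1 (The ordinary Hessian).** Let $\tilde L\ge L$ be a twice continuously differentiable risk with $\tilde L(w)\le(L_0-\gamma)/4$. Take $Q$ as in Definition 2 and put $F(t)=\tilde L(W+tW(Q-I),g)$. Then

$$
F(1)+F(-1)-2F(0)\ge(L_0-\gamma)/2 .
$$

Hence, at some point of this segment,

$$
\lambda_{\max}(\nabla^2\tilde L)\,\|W\|_{\rm op}^2\ge\frac{L_0-\gamma}{2\|Q-I\|_F^2}.
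$$

**Remark 2 (Many classes).** The effect can persist far beyond $\sqrt d$ clients. Take $2\le k\le d$ balanced classes with $s=e_y$, the 0–1 loss, $m=1$ and $\sigma^2=1/d$. Then $\lambda=1/k$, and for $\delta\le\varepsilon^2/(kd)$ Theorem 1 gives

$$
\mathbb E\,r_{1/4}=O\big((1+\varepsilon n/\sqrt k)/\sqrt d\big).
$$

Compare the linear classifier with rows $Ue_1,\dots,Ue_k$. Since $\mathbb E\|(Q-I)x\|^2\le2\|Q-I\|_F^2/k$, Markov's inequality bounds its perturbed error by $32\|Q-I\|_F^2/k+o_d(1)$. Its basin radius is thus $\Omega(\sqrt k)$. A private learner needs $n=\Omega(k\sqrt d/\varepsilon)$ to match it, which is $\Omega(d^{3/2}/\varepsilon)$ when $k=d$.

### 5.2 Curvature Analysis

A narrow basin could still have a flat floor. The next theorem excludes this for latent regression tasks.

**Theorem 2 (Sharpness at the output).** Under Assumption 2 there are $\alpha_0,c>0$, depending only on $(p,\varphi)$, with the following property. Every $(\varepsilon,\delta)$-DP learner that outputs Lipschitz networks with $\mathbb E\,\mathcal E(w)\le\alpha_0$ satisfies

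$$
\mathbb E\,\Lambda(w)\ge c\,\max\Big\{1,\frac{(d-2)^2}{\kappa^2}\Big\}.
$$

**Remark 3 (Flat models can be traced).** The proof constructs a membership statistic for any accurate learner, private or not. It uses the model, the orientation, and a client's signals and inputs. For a non-member it has mean zero and variance $O(m\,\mathbb E\Lambda/\sigma^2)$. Its mean, averaged over the members, has magnitude $\Omega(d/n)$. The guaranteed separation therefore grows as the model gets flatter, which is consistent with the observations in [26].

### 5.3 Privacy and Generalization Analysis

**Theorem 3 (Privacy).** If $N\ge17+24\log(1/\delta)/\varepsilon$, then Algorithm 1 is $(\varepsilon,\delta)$-DP on all datasets.

**Theorem 4 (Risk and weight norm).** Let the records be i.i.d. with $\mathbb E\|x\|^4\le\nu$. Suppose $u\mapsto\ell(g(u),y)$ is $H$-Lipschitz for all $g\in\mathcal G$ and all $y$. For every $R,\alpha>0$ there is $C=C(\nu,H,R,k,|\mathcal G|,\alpha)$ such that the following holds. If $n\ge C\log(2/\delta)/\varepsilon$, then Algorithm 1, with suitable parameters, outputs $w=(W,g)$ with

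$$
\mathbb EL(w)\le\inf_{\|W^*\|_F\le R,\ g^*\in\mathcal G}L(W^*,g^*)+\alpha,
\qquad
\mathbb E\|W\|_F^2\le C\Big(1+\frac{d\log(2/\delta)}{\varepsilon^2n^2m}\Big).
$$

The non-private version with $\tau=0$ has the same risk bound and $\mathbb E\|W\|_F^2\le C$.

### 5.4 Optimality Analysis

**Theorem 5 (The sharpness cost of privacy).** Fix $(p,\varphi)$ as in Assumption 2 and $\alpha\in(0,\alpha_0]$. There are $c,C,\gamma>0$, depending only on these choices, such that the following holds. Suppose

$$
\sigma^2=1/d,\qquad d\ge C,\qquad 0<\delta\le\varepsilon^2/d,\qquad n\ge C\log(2/\delta)/\varepsilon,
$$

and put $\mathsf D=1+d/(\varepsilon^2n^2m)$.

1. Every $(\varepsilon,\delta)$-DP learner of Lipschitz networks with $\mathbb E\,\mathcal E(w)\le\alpha$ satisfies
$$\mathbb E\Lambda(w)\ge c\,\mathsf D\qquad\text{and}\qquad\mathbb E\,r_\gamma(w)\le C\varepsilon n\sqrt{m/d}.$$
2. Some $(\varepsilon,\delta)$-DP learner has $\mathbb E\,\mathcal E(w)\le\alpha$ and $\mathbb E\Lambda(w)\le C\,\mathsf D\log(2/\delta)$. With probability at least $1/2$, it also has $r_\gamma(w)\ge c/\sqrt{\mathsf D\log(2/\delta)}$.
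3. Some non-private learner using the same data has $\mathbb E\,\mathcal E(w)\le\alpha$ and $\mathbb E\Lambda(w)\le C$.

**Remark 4 (Landscape plots).** The plots of [4] use random directions whose rows have the same norms as the rows $W_j$ of $W$. For differentiable $g$, the mean Gauss–Newton curvature along such a first-layer direction is

$$
\frac1d\,\mathbb E\Big[\|x\|^2\sum_{j=1}^h(\partial_jg(Wx))^2\|W_j\|^2\Big]\ge\frac{\mathbb E\big[\|x\|^2\|\nabla f_w(x)\|^2\big]}{dh}\ge\frac{\Lambda(w)}{dh}.
$$

At fixed width it is therefore $\Omega(\mathsf D/d)$ in expectation for every accurate private learner. For a model with bounded $\|W\|_F$ and bounded Lipschitz constant of $g$, it is $O(1/d)$.

## 6 Conclusion

Privacy can force a sharp landscape even when it permits high accuracy. On randomly oriented latent regression tasks, under the conditions of Theorem 5, the optimal relative sharpness is $1+d/(\varepsilon^2n^2m)$ up to constants and one logarithmic factor. SAM and sparsification may improve a given algorithm, but they cannot pass this limit.

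The results concern relative sharpness, and they give no lower bound on the unnormalized Hessian when weight norms are unrestricted. The dimension $d$ is that of the input to a dense layer, so the convolutional networks used in [1] are not covered directly. Theorem 2 bounds an expectation and uses the population curvature. A high-probability version, an extension to convolutions, and the removal of the logarithmic gap remain open.

## Appendix A: Main Proof

### A.1 Notations and Preliminaries

Give the space $\mathfrak{so}(d)$ of skew-symmetric matrices the Frobenius inner product. For a smooth function $\psi$ on $SO(d)$ and $A\in\mathfrak{so}(d)$, put

$$
D_A\psi(U)=\tfrac d{dt}\psi(Ue^{tA})\big|_{t=0}.
$$

Define $\nabla\psi\in\mathfrak{so}(d)$ by $\langle\nabla\psi,A\rangle=D_A\psi$. For a vector field $v=\sum_av_aA_a$ with constant matrices $A_a$, put $\operatorname{div}v=\sum_aD_{A_a}v_a$. Then $\operatorname{div}\nabla$ is the Laplace–Beltrami operator. Let $P_t$ be its heat semigroup, and let $\bar\psi$ denote the Haar mean of $\psi$.

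We use two standard facts [24], [25].

**(F1)** The Haar mean of $D_A\psi$ is zero, and $D_AD_B-D_BD_A=D_{AB-BA}$.

**(F2)** The Ricci curvature of $SO(d)$ is $K=(d-2)/4$. Consequently, if $\psi$ is 1-Lipschitz, then $P_t\psi$ is $e^{-Kt}$-Lipschitz, and

$$
\int e^{a(\psi-\bar\psi)}\,dU\le e^{a^2/(2K)}\qquad(a\in\mathbb R).
$$

Moreover, $P_t\psi$ converges uniformly to $\psi$ as $t\to0$ and to $\bar\psi$ as $t\to\infty$.

### A.2 Preliminary Lemmas

**Lemma 1 (Privacy bounds divergences).** Suppose Assumption 1 holds and the learner is $(\varepsilon,\delta)$-DP. Let $(v_w)$ be a measurable family of smooth vector fields that are uniformly bounded together with their first derivatives. Then

$$
|\mathbb E\operatorname{div}v_w(U)|\le\kappa\,\big(\mathbb E\|v_w(U)\|_F^2\big)^{1/2}.
$$

*Proof.* Condition on the signals and labels. The joint density of $U$ and the observed inputs, with respect to Haar and Lebesgue measure, is

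$$
\pi(U,x)\propto\exp\Big(-\frac1{2\sigma^2}\sum_{i,j}\|x_{ij}-Us_{ij}\|^2\Big).
$$

Since $x_{ij}-Us_{ij}=U\xi_{ij}$, we have

$$
D_A\log\pi=\sum_i\langle A,G_i\rangle,\qquad G_i=\sigma^{-2}\sum_j\xi_{ij}s_{ij}^\top .
$$

Given the observed records, the law of $w$ does not depend on $U$. We can therefore integrate by parts in $U$ using (F1), with the records and $w$ held fixed. This gives

$$
\mathbb E\operatorname{div}v_w(U)=-\sum_{i=1}^n\mathbb E\langle v_w(U),G_i\rangle. \tag{1}
$$

Fix $i$. Let $w'$ be the output after client $i$ is replaced by an independent copy, with the same $U$. Write $v=v_w(U)$ and $v'=v_{w'}(U)$. Then $v'$ has the same law as $v$ and is independent of client $i$'s original signals and noise. Hence

$$
\mathbb E\langle v',G_i\rangle=0,\qquad
\mathbb E\langle v',G_i\rangle^2\le\frac{m\lambda}{\sigma^2}\,\mathbb E\|v\|_F^2,\qquad
\mathbb E\|G_i\|_F^2\le\frac{md}{\sigma^2}. \tag{2}
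$$

Now condition on $U$ and on all signals, noises and labels of both datasets. Let $\zeta,\zeta'$ be densities of $w,w'$ with respect to a common measure. Pointwise,

$$
|\zeta-\zeta'|\le(e^\varepsilon-1)\zeta'+(\zeta-e^\varepsilon\zeta')_++(\zeta'-e^\varepsilon\zeta)_+ .
$$

By privacy, each of the last two terms has integral at most $\delta$. They are bounded by $\zeta$ and $\zeta'$ respectively. Apply Cauchy–Schwarz, first conditionally and then to the outer expectation, to obtain

$$
|\mathbb E\langle v,G_i\rangle-\mathbb E\langle v',G_i\rangle|
\le(e^\varepsilon-1)\,\mathbb E|\langle v',G_i\rangle|
+2\sqrt{\delta\,\mathbb E\|G_i\|_F^2\;\mathbb E\|v\|_F^2}.
$$

Use (2) and $e^\varepsilon-1\le2\varepsilon$, and sum over $i$ in (1). ∎

For $a\ne b$ let $A_{ab}=e_ae_b^\top-e_be_a^\top$, and put $J=A_{12}$. The next lemma writes $d-2$ times one derivative as the divergence of a field that is no larger than twice the gradient. It is the source of the dimension dependence in Theorem 2.

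**Lemma 2 (Commutator identity).** For smooth $\psi$, the vector field

$$
v=\sum_{j=3}^d\big[(D_{A_{j2}}\psi)\,A_{1j}-(D_{A_{1j}}\psi)\,A_{j2}\big]
$$

satisfies $\operatorname{div}v=(d-2)D_J\psi$ and $\|v\|_F\le2\|\nabla\psi\|_F$.

*Proof.* For $j\ge3$ we have $A_{1j}A_{j2}=e_1e_2^\top$ and $A_{j2}A_{1j}=e_2e_1^\top$. By (F1), each $j$ contributes $D_J\psi$ to the divergence.

The matrices $A_{1j},A_{j2}$ with $j\ge3$ are pairwise orthogonal and have squared norm 2. Bessel's inequality gives

$$
\|v\|_F^2=2\sum_{j\ge3}\big[(D_{A_{j2}}\psi)^2+(D_{A_{1j}}\psi)^2\big]\le4\|\nabla\psi\|_F^2 .\qquad∎
$$

**Lemma 3 (Test functions).** Under Assumption 2, after relabeling the latent coordinates, there are bounded functions $\beta,\chi$, depending only on $(p,\varphi)$, such that $\mathbb E[\chi(s)\varphi(s)]=1$ and

$$
\mathbb E[\beta(s)\langle\nabla F(s),Js\rangle]=\mathbb E[\chi(s)F(s)] \tag{3}
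$$

for every Lipschitz $F$ on $\mathbb R^k$. With $\alpha_0=1/(16\,\mathbb E\chi^2)$, we have $L_0\ge4\alpha_0$.

*Proof.* The gradient $\nabla\varphi(s)$ is not almost surely parallel to $s$. So for some pair $a<b\le k$, the function $\langle\nabla\varphi(s),A_{ab}s\rangle$ is nonzero with positive probability. Relabel this pair as $(1,2)$.

Choose a smooth $\beta$, compactly supported in the open set $\{p>0\}$, with $\mathbb E[\beta\langle\nabla\varphi,Js\rangle]=1$. Set

$$
\chi=-\frac1p\sum_{a=1}^k\partial_a\big(p\,\beta\,(Js)_a\big)
$$

on $\{p>0\}$, and $\chi=0$ elsewhere. Integration by parts in $\mathbb R^k$ gives (3). Taking $F=\varphi$ gives $\mathbb E[\chi\varphi]=1$.

Let $f$ be any predictor, $\bar f$ its clipped version and $V$ a Haar rotation. The function $F(s)=\mathbb E_{V,\xi}\bar f(V(s+\xi))$ is smooth, Lipschitz and radial. By (3), $\mathbb E[\chi(s)\bar f(Vz)]=0$. Thus $\mathbb E[\chi(s)(\varphi(s)-\bar f(Vz))]=1$, and Cauchy–Schwarz gives

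$$
\mathbb E(\varphi(s)-\bar f(Vz))^2\ge1/\mathbb E\chi^2=16\alpha_0 .\qquad∎
$$

### A.3 Proof of Landscape Analysis

*Proof of Theorem 1.* For a fixed model $w$, define

$$
\mathcal F_w=\{V\in SO(d):\ \mathbb E_{z,y}\,\ell(f_w(Vz),y)\ge L_0-\gamma\}.
$$

The risk in this definition is at most 1 and has Haar mean at least $L_0$. Hence $\mathcal F_w$ has Haar measure at least $\gamma$.

Let $\psi_w(U)$ be the infimum of those $t$ for which $\mathcal F_w\cap\{V:\|V-U\|_F<t\}$ has positive measure. This function is jointly measurable and 1-Lipschitz. It is bounded by $2\sqrt d$ and vanishes almost everywhere on $\mathcal F_w$.

For $V\in\mathcal F_w$, put $Q=VU^\top$. Then $WQx=WVz$ and $\|Q-I\|_F=\|V-U\|_F$. Therefore

$$
r_\gamma(w)\le\psi_w(U). \tag{4}
$$

By (F2) and a Chernoff bound, $\gamma\le\exp(-K\bar\psi_w^2/2)$. Thus

$$
\bar\psi_w\le\sqrt{2\log(1/\gamma)/K}. \tag{5}
$$

It remains to bound $\mathbb E[\psi_w(U)-\bar\psi_w]$.

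*Approximate DP.* For $0<t_0<t_1$, let

$$
v_w=\nabla\int_{t_0}^{t_1}P_t\psi_w\,dt .
$$

The heat kernel is smooth, so these fields satisfy the hypotheses of Lemma 1. By (F2),

$$
\|v_w\|_F\le1/K,\qquad\operatorname{div}v_w=P_{t_1}\psi_w-P_{t_0}\psi_w .
$$

Apply Lemma 1 and let $t_0\to0$ and $t_1\to\infty$. Dominated convergence gives

$$
\mathbb E[\psi_w(U)-\bar\psi_w]\le\kappa/K .
$$

*Concentrated and pure DP.* Let $\mathcal I$ be the mutual information between $U$ and $w$. The Donsker–Varadhan inequality and (F2) give, for every $a>0$,

$$
a\,\mathbb E[\psi_w(U)-\bar\psi_w]\le\mathcal I+a^2/(2K).
$$

Optimizing over $a$ bounds the expectation by $\sqrt{2\mathcal I/K}$.

By group privacy [22], [23], the KL divergence between the outputs on any two datasets is at most $\mu^2n^2/2$ under zCDP and at most $\varepsilon n$ under pure DP. The same bounds therefore hold for $\mathcal I$.

Combining each case with (4), (5) and $K=(d-2)/4$ proves the theorem. ∎

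### A.4 Proof of Curvature Analysis

*Proof of Theorem 2.* Take $\beta,\chi,\alpha_0$ from Lemma 3. Let $\bar f_w$ be the clipped predictor, and define

$$
\psi_w(U)=\mathbb E_{s,\xi}\big[\beta(s)\bar f_w(U(s+\xi))\big]=\mathbb E_{s,\xi}\big[\beta(s)\bar f_w(Us+\xi)\big].
$$

The two expressions agree because $\xi$ is isotropic. The second involves a Gaussian convolution of a function bounded by 1. So $\psi_w$ is smooth, and its derivatives of each order are bounded uniformly in $w$.

*The gradient is controlled by the sharpness.* Differentiate the first expression. This is allowed because $\bar f_w$ is Lipschitz and $x=U(s+\xi)$ has a density. We get

$$
D_A\psi_w(U)=\mathbb E\big[\beta(s)\langle\nabla\bar f_w(x),UAU^\top x\rangle\big].
$$

Clipping does not increase the absolute value of a directional derivative, and $\|UAU^\top\|_F=\|A\|_F$. By Cauchy–Schwarz,

$$
\|\nabla\psi_w(U)\|_F^2\le\mathbb E\beta^2\cdot\Lambda(w). \tag{6}
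$$

*Accuracy forces one derivative to be large.* The matrix $J$ preserves the latent space $\mathbb R^k$. Differentiate the second expression and apply (3) to $F(s)=\mathbb E_\xi\bar f_w(Us+\xi)$. This gives

$$
D_J\psi_w(U)=\mathbb E[\chi(s)\bar f_w(x)]\ge1-\sqrt{\mathbb E\chi^2\cdot\mathcal E(w)} .
$$

Since $\mathbb E\,\mathcal E(w)\le\alpha_0$, Jensen's inequality yields

$$
\mathbb E\,D_J\psi_w(U)\ge3/4. \tag{7}
$$

*Conclusion.* Let $v_w$ be the field that Lemma 2 associates with $\psi_w$. By (7), Lemma 1 and (6),

$$
\tfrac34(d-2)\le\mathbb E\operatorname{div}v_w(U)\le2\kappa\sqrt{\mathbb E\beta^2\cdot\mathbb E\Lambda(w)} .
$$

Also, (6), (7) and $\|J\|_F=\sqrt2$ give $\frac34\le\sqrt{2\,\mathbb E\beta^2\cdot\mathbb E\Lambda(w)}$. Both bounds in the theorem follow with $c=9/(64\,\mathbb E\beta^2)$. ∎

### A.5 Proof of Privacy and Generalization Analysis

*Proof of Theorem 3.* Fix $\Gamma$. A client used in Step 5 changes every score by at most 1, so that step is $\varepsilon$-DP. A client used in Step 2 changes one $Z_i$ and affects the output only through $M$. It remains to show that $M$ is private.

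Use primes for the adjacent dataset. The weight of each unchanged point moves by at most $2/N$. Hence $|S-S'|\le3$.

Suppose first that $\min\{S,S'\}<N/4$. On either dataset, the test in Step 4 passes with probability at most

$$
\tfrac12e^{-(\varepsilon/6)(N/4-3)}\le\delta .
$$

The two laws of $M$ are then within total variation distance $\delta$.

Now suppose $S,S'\ge N/4$. The sum of $\min\{\omega_i,\omega_i'\}$ over the unchanged points is at least $N/4-3>0$. So some unchanged point $Z_0$ has positive weight in both datasets.

Within one dataset, two points of positive weight each have more than $N/2$ neighbors, so they share a neighbor. Thus every point with positive weight in either dataset is within $4\varrho$ of $Z_0$.

Regard the old and new versions of the changed point as separate points. The two weight vectors then differ by at most 4 in $\ell_1$. After normalization they differ by at most $8/S\le32/N$. Centering at $Z_0$ gives

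$$
\|\bar Z-\bar Z'\|_F\le128\varrho/N .
$$

For this pair of datasets, the Laplace test costs $(\varepsilon/2,0)$ and the Gaussian mechanism costs $(\varepsilon/2,\delta)$ [22]. Composition finishes the proof. ∎

*Proof of Theorem 4.* In this proof, $O(\cdot)$ hides dependence on $\nu,H,R$ only. Fix a small $a\in(0,1)$ and set

$$
q=\lceil a^{-6}\rceil,\qquad b=\lceil100q^2\nu/a^3\rceil,\qquad\varrho=10\sqrt{\frac{q\nu}{abm}} .
$$

Then $\varrho\sqrt q\le a$. Let $\mathcal B$ be an $(a/\sqrt q)$-net of the Frobenius unit ball, of size at most $(3\sqrt q/a)^{kq}$. For large enough $C$, the condition on $n$ implies the hypothesis of Theorem 3 and also $\tau\le\varrho$.

*Weight norm.* We always have $\|\bar Z\|_F\le\frac4N\sum_i\|Z_i\|_F$. Also $\mathbb E\|Z_i\|_F^2\le\mathbb E\|x\|^2\|\Gamma^\top x\|^2\le q\nu$. Therefore

$$
\mathbb E\|\bar Z\|_F^2\le16q\nu,\qquad
\mathbb E\|W\|_F^2\le\mathbb E\|M\|_F^2\le16q\nu+\tau^2dq. \tag{8}
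$$

Substituting $\tau$ and $\varrho$ gives both norm bounds.

*Accuracy of the sketch.* By Markov's inequality, with probability at least $1-a$ over $\Gamma$,

$$
\mathbb E_x\|x\|^2\|\Gamma^\top x\|^2\le q\nu/a .
$$

For such $\Gamma$, Chebyshev's inequality puts each $Z_i$ within $\varrho$ of $\Sigma\Gamma$ with probability at least $0.99$. By Hoeffding's inequality, at least $0.9N$ of the points are this close, except with probability $e^{-N/100}$.

On that event, each close point has weight at least $0.8$, so $S\ge0.72N$. Every point of positive weight has a close neighbor, so

$$
\|\bar Z-\Sigma\Gamma\|_F\le3\varrho. \tag{9}
$$

The test then passes except with probability $e^{-\varepsilon N/30}$. For large $C$, the total failure probability is $O(a)$.

*Existence of a good candidate.* Fix a comparator $(W^*,g^*)$, and put

$$
T=W^*(\Sigma+a^2I)^{-1},\qquad B^*=T\Gamma/q .
$$

Then $\|T\|_F\le R/a^2$ and $\mathbb E\|B^*\|_F^2=\|T\|_F^2/q\le R^2a^2$. So $\|B^*\|_F\le1$ except with probability $O(a^2)$.

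On the intersection of the good events,

$$
B^*M^\top x-W^*x=-a^2Tx+T\Big(\frac{\Gamma\Gamma^\top}q-I\Big)\Sigma x+B^*(\bar Z-\Sigma\Gamma+\tau\Xi)^\top x .
$$

For a fresh input $x$, each of the three terms has expected norm $O(a)$ on this intersection:

- For the first term, $t/(t+a^2)^2\le1/(4a^2)$ for $t\ge0$. Hence $\mathbb E\|a^2Tx\|^2\le R^2a^2/4$.
- For the second term, Gaussian fourth moments give, for a fixed vector $u$,
$$\mathbb E_\Gamma\|T(\Gamma\Gamma^\top/q-I)u\|^2=\frac{\|T\|_F^2\|u\|^2+\|Tu\|^2}{q}\le2R^2a^2\|u\|^2.$$
Apply this with $u=\Sigma x$, for which $\mathbb E\|u\|^2\le\nu^{3/2}$.
- For the third term, (9) gives the bound $(3\varrho+\tau\sqrt q)\,\mathbb E\|x\|=O(a)$.

By (8), $\mathbb E\|M^\top x\|\le(\mathbb E\|\bar Z\|_F+\tau\sqrt q)\,\mathbb E\|x\|=O(\sqrt q)$. Rounding $B^*$ to the net therefore adds $O(a)$. The loss is Lipschitz and bounded by 1, so

$$
\mathbb E\min_{B\in\mathcal B,\,g\in\mathcal G}L(BM^\top,g)\le L(W^*,g^*)+O(a).
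$$

*Selection.* Step 5 uses at least $n/2$ clients, and they are independent of $M$. Let $\Pi=\log(2|\mathcal B||\mathcal G|)$. Hoeffding's inequality and the utility bound of the exponential mechanism [22] show that the expected excess risk over the best candidate is

$$
O\big(\sqrt{\Pi/n}+\Pi/(\varepsilon n)\big).
$$

This is $O(a)$ for large $C$. Choosing $a$ small enough completes the proof. The same argument applies when $\tau=0$. ∎

### A.6 Proof of Optimality Analysis

*Proof of Theorem 5.* Take $\gamma=2\alpha_0$, which is less than 1 by Lemma 3. With $\lambda=1$, the hypotheses give $\kappa\le4\varepsilon n\sqrt{md}$ and $\varepsilon n\ge1$. Part 1 then follows from Theorems 1 and 2.

For Parts 2 and 3, let $H$ be the Lipschitz constant of $\varphi$. Apply Theorems 3 and 4 with $\mathcal G=\{\varphi\}$, $R=\sqrt k$, $\nu=81$ and accuracy $\alpha/8$. For every model with $g=\varphi$ we have $\mathcal E=4L$.

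As comparator, let $W^*$ consist of the first $k$ rows of $U^\top$. Then $W^*x=s+(\xi_1,\dots,\xi_k)$, so

$$
\mathcal E(W^*,\varphi)\le H^2k/d\le\alpha/2
$$

for large $d$. Hence the output satisfies $\mathbb E\,\mathcal E(w)\le\alpha$.

Since $\mathbb E\|x\|^2\le2$, we have $\Lambda(w)\le2H^2\|W\|_F^2$. The norm bounds of Theorem 4 now give both sharpness bounds.

It remains to bound the basin radius in Part 2. By Markov's inequality, with probability at least $1/2$ we have both

$$
L(w)\le\alpha_0\qquad\text{and}\qquad\|W\|_F^2\le4\,\mathbb E\|W\|_F^2 .
$$

The loss $\ell$ is 1-Lipschitz in the prediction, so every rotation $Q$ satisfies

$$
L(WQ,\varphi)\le L(w)+\sqrt2\,H\,\|W\|_F\,\|Q-I\|_F .
$$

Lemma 3 gives $L_0-\gamma\ge2\alpha_0$. On the event above, therefore,

$$
r_\gamma(w)\ge\frac{\alpha_0}{\sqrt2\,H\|W\|_F}\ge\frac{c}{\sqrt{\mathsf D\log(2/\delta)}}.\qquad∎
$$
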